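\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Priors with guaranteed frequentist coverage\\ in the normal multivariate random effects model}
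\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priors are constructed under which equal-tailed credible intervals are confidence intervals, with no error term in the coverage. The setting is the normal random effects model with known and arbitrarily unequal within-study covariance matrices. The guarantee holds for all parameter values and for all levels from 50\% up to a prescribed level below 100\%. It requires that the number of studies exceeds a threshold which depends only on that level and on the dimension. In the multivariate model, one design-dependent prior serves all linear combinations of the overall mean, the effects of the observed studies and the effect of a future study. For the overall mean of the univariate model, a fixed power of the between-study variance suffices, and the same power works for every design. For bounded designs and nonsingular heterogeneity, both priors can be chosen so that the intervals are asymptotically equivalent to those based on the true heterogeneity. The thresholds and exponents are shown to exist but are not evaluated. Finally, upper credible limits for a scalar between-study variance are shown to be valid at all levels under every positive nondecreasing prior density with a proper posterior.
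\end{abstract}

\section{Introduction}

Bayesian inference is attractive in random effects meta-analysis because it carries the uncertainty about the heterogeneity over to the quantities of interest. Bodnar and Bodnar (2021) derived the Jeffreys prior and the Berger and Bernardo reference prior for the multivariate model. They assessed the resulting credible intervals by frequentist coverage, which was above the nominal level in nearly all of their simulations. Other simulation studies concern the overall mean (Mathur, 2025) and the effect of a future study (Hamaguchi et al., 2021). In general, however, credible intervals are calibrated only on average over the prior (see R\"over et al., 2021). This raises the question of whether a prior can guarantee coverage at every parameter value, however unequal the precisions of the studies are.

The theory of probability matching priors gives asymptotic answers, whose remainders have unknown sign and depend on the regularity of the design (Welch and Peers, 1963; Datta and Mukerjee, 2004). The same applies to second-order versions of the empirical Bayes confidence intervals of Morris (1983). The closest of these to our work is due to Yoshimori and Lahiri (2014), who multiplied the restricted likelihood by a level-dependent factor that contains a power of the variance. Such powers were also used by Li and Lahiri (2010) and Chung et al.\ (2015) to keep estimates away from the boundary.

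Results without a remainder are fewer. M\"uller and Norets (2016) and Duanmu, Roy and Smith (2023) obtained coverage inducing priors on finite and compact parameter spaces by fixed point arguments. Those priors are implicit and are tied to one model and one level. Taraldsen (2026) proved that the Behrens--Fisher interval is conservative, as the computations of Robinson (1976) had indicated. In that problem the unknown variances affect only the width of the interval, whereas in meta-analysis they also determine the weights and hence the centre. Exact frequentist inference for the overall mean is available through test inversion (Michael et al., 2019) and permutation (Noma, Nagashima and Furukawa, 2020), but it says nothing about a posterior.

The paper makes three contributions. First, we give a prior for the multivariate model under which the credible limits for every linear combination of fixed and random effects are confidence limits. Second, for the overall mean of the univariate model we show that a single prior, which does not involve the design, has this property for all designs. Both results cover a prescribed range of levels. Both need a number of studies above an unevaluated threshold, and neither places any condition on the within-study covariance matrices beyond positive definiteness. Third, we prove that upper credible limits for a scalar between-study variance are valid at all levels under nondecreasing priors with a proper posterior. To our knowledge, no coverage guarantee of this kind has been published for a posterior in the heteroscedastic model.

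Section~\ref{sec:model} introduces the model and the priors. Section~\ref{sec:post} describes the posterior and states the multivariate result. The univariate model is treated in Section~\ref{sec:uni} and the length of the intervals in Section~\ref{sec:len}. Section~\ref{sec:sum} concludes, and the longer proofs are collected in the appendix (Section~\ref{sec:app}).

\section{Model and priors}\label{sec:model}

The results of $n$ studies are $p$-dimensional vectors
\begin{equation}\label{model}
\bx_i=\bmu+\bla_i+\mathbf e_i,\qquad \bla_i\sim\mathcal N_p(\mathbf 0,\bPsi),\qquad \mathbf e_i\sim\mathcal N_p(\mathbf 0,\bU_i),
\end{equation}
where all $\bla_i$ and $\mathbf e_i$ are independent. The known positive definite matrices $\bU_1,\dots,\bU_n$ are called the \emph{design}. The true value of $\bPsi$ is denoted by $\bPsi_0$ and may be singular. Inequalities between matrices refer to the Loewner order.

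Let $\bla_{n+1}$ be the random effect of a future study. A \emph{target} is a nonzero linear combination
\begin{equation}\label{target}
\vartheta=\bc_0^\top\bmu+\sum_{i=1}^{n+1}\bc_i^\top\bla_i .
\end{equation}
Examples are the components of $\bmu$, of a study effect $\bmu+\bla_i$, and of the future effect $\bmu+\bla_{n+1}$.

The prior for $\bmu$ is always constant. Let $\vartheta_\alpha$ be the posterior $\alpha$-quantile of $\vartheta$, and fix $\alpha_0\in(0,1/4]$. We call a prior for $\bPsi$ \emph{valid} for $\vartheta$ if the posterior is proper and
\begin{equation}\label{valid}
\PP(\vartheta>\vartheta_{1-\alpha})\le\alpha,\quad \PP(\vartheta<\vartheta_{\alpha})\le\alpha
\qquad\text{for all }\bmu,\ \bPsi_0\ge\bO,\ \alpha\in[\alpha_0,1/4].
\end{equation}
The probabilities refer to the random effects and the errors at fixed $(\bmu,\bPsi_0)$. Under a valid prior, $[\vartheta_\alpha,\vartheta_{1-\alpha}]$ has coverage at least $1-2\alpha$.

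Let $\bA$ be an $n\times(n-1)$ matrix with orthonormal columns orthogonal to the vector of ones. The vector of residual contrasts $\by=(\bA^\top\otimes\bI)\,\mathrm{vec}(\bx_1,\dots,\bx_n)$ is centred normal with covariance matrix
\[
\bGa(\bPsi)=\bI\otimes\bPsi+(\bA^\top\otimes\bI)\,\mathrm{diag}(\bU_1,\dots,\bU_n)\,(\bA\otimes\bI).
\]

\subsection{Reference prior and Jeffreys prior}\label{sec:fail}

Neither of the two standard priors is valid for all designs, whatever $n\ge2$ is. For $p=1$ write $s=\bPsi$, $t=\bPsi_0$ and $u_i=\bU_i$. By Corollary 1 of Bodnar and Bodnar (2021),
\[
\pi_R(s)=\Big(\sum_i(s+u_i)^{-2}\Big)^{1/2},\qquad \pi_J(s)=\pi_R(s)\Big(\sum_i(s+u_i)^{-1}\Big)^{1/2}.
\]
Take $t>0$ and $u_2=\dots=u_n=1$, and let $u_1\to0$. Since $\bGa(0)\ge\bI/n$, the likelihood based on $\by$ stays bounded away from zero for $s\le1$ and is $O(s^{-1/2})$ for large $s$. For every $s_*>0$, both priors are $O(1/s)$ on $[s_*,\infty)$, while their mass on $[0,s_*]$ diverges. Hence the posterior of $s$ concentrates at zero and that of $\mu$ at $x_1$. The coverage of every equal-tailed interval for $\mu$ therefore tends to zero.

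\subsection{Two alternative priors}

For $r>0$, $0<\delta\le1/2$ and a positive definite $p\times p$ matrix $\bD$, let
\begin{equation}\label{prior1}
\pi(\bPsi)\propto\det(\bPsi)^{r}\,\det(\bGa(\bPsi))^{\delta/2}
\exp\Big(-\frac12\tr\big[\bGa(\bPsi)^{-1}\big(\bI\otimes(\delta\bPsi+\bD)\big)\big]\Big).
\end{equation}
The last two factors are conjugate to the likelihood of $\by$. They move the maximizer of the expected log-likelihood from $\bPsi_0$ to
\begin{equation}\label{psi1}
\bPsi_1=(\bPsi_0+\bD)/(1-\delta).
\end{equation}
The number of studies that are informative about heterogeneity of size $\bD$ is measured by
\begin{equation}\label{K}
K(\bD)=\sum_{i=1}^n\big(1+\lambda_{\max}(\bD^{-1}\bU_i)\big)^{-2}-1 .
\end{equation}
This quantity increases with $\bD$, and its supremum is $n-1$.

For $p=1$ we also consider the power prior, which does not involve the design:
\begin{equation}\label{prior2}
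\pi(s)\propto s^{\kappa-1}.
\end{equation}

\section{Posterior}\label{sec:post}

Put $T=\vartheta-\bc_0^\top\bar\bx$, where $\bar\bx$ is the sample mean. The pair $(T,\by)$ is a linear function of the random effects and the errors. Its covariance matrix is affine and increasing in $\bPsi$, and it is nonsingular for $\bPsi>\bO$. Because the prior for $\bmu$ is constant, the posterior of $(\bPsi,T)$ is its conditional distribution given $\by$. Thus $\bPsi$ has the posterior density
\begin{equation}\label{post}
\nu(\bPsi)\propto\pi(\bPsi)\det(\bGa(\bPsi))^{-1/2}\exp\big(-\tfrac12\by^\top\bGa(\bPsi)^{-1}\by\big),
\end{equation}
and $T\,|\,\bPsi,\by\sim\mathcal N(m_\bPsi,V_\bPsi)$, with $m_\bPsi$ linear in $\by$.

For a family of random variables $F=(F_\bPsi)$ we write $\nu(F)=\int F_\bPsi\,\nu(\bPsi)\,d\bPsi$ and $\av F=\E\,\nu(F)$, where $\E$ refers to the true distribution. The posterior probability above the true value of the target is
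\[
Q=\nu(\Phi(-Z)),\qquad Z_\bPsi=(T-m_\bPsi)/\sqrt{V_\bPsi}.
\]
Here $\Phi$ and $\phi$ denote the standard normal distribution function and density. Changing the sign of $(T,\by)$ turns $Q$ into $1-Q$. Hence both inequalities in \eqref{valid} reduce to $\PP(Q<\alpha)\le\alpha$.

\subsection{Coverage}

The conservatism that a prior induces can be arbitrarily small, depending on the design and the target. An approximation with an absolute error bound therefore cannot give \eqref{valid} in general. The next lemma bounds the error on a scale that can be compared with the gain.

Write $(T,\by)$ as a linear function of a standard normal vector $\bxi$. Let $\zeta$ be the coordinate of $\bxi$ along a fixed unit vector, let $\partial$ be the derivative in that direction, and let $\E_z$ be the expectation given $\zeta=z$. Decompose
\[
Z_\bPsi=b_\bPsi\zeta+N_\bPsi,
\]
where $N_\bPsi$ is a linear form in $\bxi$ that is independent of $\zeta$. For a fixed $\bPsi_*$ put $S_\bPsi=\partial\log\{\nu(\bPsi)/\nu(\bPsi_*)\}$, which is also a linear form in $\bxi$.

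\begin{lemma}\label{lem1}
Let $\beta_\bPsi$ be nonrandom with $b_\bPsi\le1-\beta_\bPsi$, and put
\[
Y=\big(|\beta|+\max(-b,0)\big)(1+|\zeta|)+|N|,\qquad \hat S=|S|+|\partial S|.
\]
Suppose that, for some $B\ge0$ and $0<\varepsilon\le1$,
\[
\av{(Y/\varepsilon)^j+\hat S^j}\le B\quad(j=2,4,8),\qquad \av{N^2}\le\varepsilon^4B .
\]
Then, for $\alpha=\Phi(-z)\in[\alpha_0,1/4]$ and a constant $C$ that depends only on $\alpha_0$,
\[
\PP(Q<\alpha)\le\alpha-z\phi(z)\,\E_z\nu(\beta)+C\varepsilon^2B .
\]
\end{lemma}

The lemma leads to the result for the multivariate model. Both proofs are in the appendix.

\begin{theorem}\label{th1}
There are constants $r=r(p)$ and $C_0=C_0(p,\alpha_0)$ with the following property. In model \eqref{model} with any $n$ and any design, the prior \eqref{prior1} is valid for every target \eqref{target} whenever
\[
0<\delta\le1/2\qquad\text{and}\qquad\delta K(\bD)\ge C_0 .
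\]
\end{theorem}

The condition can be met for every design as soon as $n>2C_0+1$. The prior does not depend on the target. One posterior thus yields confidence intervals for the overall mean, empirical Bayes confidence intervals for the study effects, and prediction intervals.

\section{Univariate random effects model}\label{sec:uni}

For the overall mean of the univariate model, the prior need not be adapted to the design.

\begin{theorem}\label{th2}
Let $p=1$. There is a constant $\kappa_0=\kappa_0(\alpha_0)$ such that the prior \eqref{prior2} is valid for $\mu$ for every $\kappa\ge\kappa_0$, every $n\ge3\kappa$ and all $u_1,\dots,u_n>0$.
\end{theorem}

Theorem~\ref{th2} includes the designs of Section~\ref{sec:fail}. Its proof cannot rest on a normal approximation to the posterior of $s$. Indeed, the likelihood of about $2\kappa$ very precise studies can cancel the prior and leave the posterior of $\log s$ spread over a long interval.

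For the between-study variance itself there is a result without unspecified constants.

\begin{theorem}\label{th3}
Let $p=1$, let $\pi$ be positive and nondecreasing on $(0,\infty)$, and let the posterior be proper. Then, for every design, every $t\ge0$ and every $\alpha\in(0,1)$, the posterior $(1-\alpha)$-quantile of $s$ falls below the true value $t$ with probability at most $\alpha$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th3}:]
The case $t=0$ is trivial. Let $f_s$ be the density of $\by$ and $\PP_s$ its distribution. The Bayes risk of testing $s>t$ against $s\le t$ is
\[
\mathcal R(t)=\int\min\Big\{(1-\alpha)\int_t^\infty\pi(s)f_s(\by)\,ds,\ \alpha\int_0^t\pi(s)f_s(\by)\,ds\Big\}\,d\by<\infty .
\]
For $h>0$, the density $f_{s+h}$ is the convolution of $f_s$ with $\mathcal N(\mathbf 0,h\bI)$, and $\pi(s+h)\ge\pi(s)$. So each inner integral at $t+h$ dominates the convolution of the corresponding integral at $t$. Since the minimum is concave, $\mathcal R(t+h)\ge\mathcal R(t)$.

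Let $\mathcal C$ be the set of $\by$ for which the quantile is below $t$. It is the set on which the first term of the minimum in $\mathcal R(t)$ is the smaller one. Choosing the first term on $\mathcal C$ and the second term off $\mathcal C$ also at $t+h$ gives
\[
0\le\mathcal R(t+h)-\mathcal R(t)\le\int_t^{t+h}\pi(s)\big(\alpha-\PP_s(\mathcal C)\big)\,ds .
\]
As $\PP_s(\mathcal C)$ is continuous in $s$, letting $h\to0$ yields $\PP_t(\mathcal C)\le\alpha$.
\end{proof}

Theorem~\ref{th3} applies to \eqref{prior2} whenever $\kappa\ge1$ and $n>2\kappa+1$. In particular, it applies to the constant prior for $n\ge4$.

\section{Length of the credible intervals}\label{sec:len}

If $\bPsi_0$ were known, one would use the oracle interval $\bc_0^\top\bar\bx+m_{\bPsi_0}\pm z\sqrt{V_{\bPsi_0}}$. In regular situations the guarantee costs nothing to first order.

\begin{corollary}\label{cor1}
Let $n\to\infty$ with $\bPsi_0$ fixed and positive definite, and let the eigenvalues of all $\bU_i$ lie in a fixed compact subset of $(0,\infty)$. Divide the differences between the endpoints of $[\vartheta_\alpha,\vartheta_{1-\alpha}]$ and those of the oracle interval by the length of the latter. These ratios are
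\begin{enumerate}
\item[(i)] $O_P(n^{-1/3})$ in Theorem~\ref{th1}, with $\bD=n^{-1/3}\bI$ and $\delta=C_0/K(\bD)$;
\item[(ii)] $O_P(n^{-1/2})$ in Theorem~\ref{th2}, with $\kappa$ fixed.
\end{enumerate}
\end{corollary}

\section{Summary}\label{sec:sum}

The conservative coverage seen in simulations of objective Bayesian meta-analysis does not hold for all designs under the reference prior or the Jeffreys prior. It can be guaranteed by priors that lean towards larger heterogeneity. Over a prescribed range of levels, and above a number of studies that does not depend on the design, the prior \eqref{prior1} is valid for all linear targets. Under the same restrictions, one power prior is valid for the univariate overall mean in all designs.

We have not evaluated $r$, $C_0$ and $\kappa_0$, and the proofs would give large values. Theorems~\ref{th1} and \ref{th2} therefore do not supply a prior for a meta-analysis of a handful of studies. They also do not cover joint credible regions or non-normal elliptical models. It remains open how small $\kappa_0$ can be, whether one exponent serves all levels, and whether a design-free prior exists for $p\ge2$.

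\section{Appendix}\label{sec:app}

We write $\|F\|_k=(\E|F|^k)^{1/k}$. For polynomials of bounded degree in $\bxi$, one has $\|F\|_k\le C_k\|F\|_2$ with a constant that does not depend on the dimension (Janson, 1997, Theorem 5.10). This is used without further mention.

The positive constants $C$ and $c$ may depend on $\alpha_0$, on $p$, and on the auxiliary constants $r$ and $M$. They do not depend on $n$, the design, the target, $\bPsi_0$, $\delta$, $\bD$ or $\kappa$. Each of the two main proofs uses an envelope function $\Xi\ge1$ of the parameter, and $f\lesssim g$ means $f\le C\,\Xi^Ag$. The exponent $A$ depends at most on $p$. It does not depend on $r$ or $M$, which can therefore be chosen larger than any required multiple of the finitely many exponents that occur.

\begin{proof}[Proof of Lemma \ref{lem1}:]
Since $\bGa(\bPsi)\ge\bGa(\bO)>\bO$, the form $S_\bPsi$ is bounded in $\bPsi$ for bounded $\bxi$. We may thus differentiate under the integral:
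\begin{equation}\label{diff}
\partial\nu(F)=\nu(\partial F)+\Cov_\nu(F,S).
\end{equation}
For a function $f$ of $\zeta$ we have $\E f(\zeta)-f(z)=\int f'(u)(1_{\{u>z\}}-\Phi(u))\,du$, and the kernel is bounded by $C\phi(u)$. Hence, for a smooth function $F$ of $\bxi$,
\begin{equation}\label{tr1}
|\E_zF-\E F|\le C\,\E|\partial F| .
\end{equation}
In particular, if the variables $F_\bPsi$ do not depend on $\zeta$, then
\begin{equation}\label{tr2}
|\E_z\nu(F)-\av F|\le C\av{F^2}^{1/2}\av{S^2}^{1/2}.
\end{equation}

If $\zeta<0$, then $Z\le Y$ and $Q\ge1/2-\nu(Y)$. So $\PP(Q<\alpha,\zeta<0)\le16\av{Y^2}\le16\varepsilon^2B$.

If $\zeta\ge0$, then $Q\ge\Phi(-\zeta)+\Delta(\zeta)$, where
\[
\Delta=\nu(f),\qquad f_\bPsi=\Phi\big(-(1-\beta_\bPsi)\zeta-N_\bPsi\big)-\Phi(-\zeta).
\]
Fix the coordinates of $\bxi$ orthogonal to $\zeta$, and let $R$ be the maximum of $|\Delta|+|\Delta'|$ on $[0,z+1]$. On this interval $|f|+|\partial f|+|\partial^2f|\le C(Y+Y^2)$. Applying \eqref{diff} twice and then the Cauchy--Schwarz inequality gives
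\[
(|\Delta|+|\Delta'|+|\Delta''|)^2\le C\,\nu(Y^2+Y^4)\big(1+\nu(\hat S^2+\hat S^4)\big).
\]
Now $R^2$ is at most $C$ times the integral of the left side over $[0,z+1]$, where the density of $\zeta$ is bounded below. Therefore
\[
\E R^2\le C\av{Y^2+Y^4}+C\av{Y^4+Y^8}^{1/2}\av{\hat S^4+\hat S^8}^{1/2}\le C\varepsilon^2B .
\]

If $R$ is below a small constant $c$, then $\Phi(-\zeta)+\Delta(\zeta)$ decreases on $[0,z+1]$ and equals $\alpha$ at a point $\zeta_0$ with $|\zeta_0-z|\le CR$. The conditional probability of $\{Q<\alpha,\zeta\ge0\}$ is then at most
\[
\Phi(-\zeta_0)=\alpha-\Delta(\zeta_0)\le\alpha-\Delta(z)+CR^2 .
\]
If $R\ge c$, the final bound is trivial for large $C$, because $|\Delta|\le1$.

At $\zeta=z$, Taylor's formula gives $\Delta(z)\ge\phi(z)\nu(z\beta-N)-C\nu(\beta^2+N^2)$. The posterior is even in $\bxi$ and $N$ is odd, so $\av N=0$. By \eqref{tr2}, both $|\E_z\nu(N)|$ and $\E_z\nu(\beta^2+N^2)$ are at most $C\varepsilon^2B$. Collecting the bounds proves the lemma.
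\end{proof}

The next lemma bounds a posterior density by a fractional moment of the likelihood ratio, in the spirit of Ibragimov and Has'minskii (1981).

\begin{lemma}\label{lem2}
Let $\nu\propto e^{L}$ be a density on a subset $\Theta$ of a Euclidean space. Let $L=-G+W$, where $G$ is nonrandom and each $W(\psi)$ is a centred quadratic form in $\bxi$, and let $L(\psi_*)=0$. Suppose that for every $\psi$ there is a subset of $\Theta$ of volume $v(\psi)$ on which $G\le G(\psi)+1$ and $\|W-W(\psi)\|_2\le1/10$. Then, for $0<\theta<1$,
\[
\|\nu(\psi)\|_2\le C\,v(\psi)^{\theta-1}v(\psi_*)^{-\theta}\,\|e^{\theta L(\psi)}\|_4 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}:]
Jensen's inequality on the set attached to $\psi$ gives
\[
\int e^L\ge v(\psi)\exp\big(L(\psi)-1-\bar W_\psi\big),
\]
where $\bar W_\psi$ is a centred quadratic form with $\|\bar W_\psi\|_2\le1/10$. Multiply the power $1-\theta$ of this bound by the power $\theta$ of the bound at $\psi_*$. This yields
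\[
\nu(\psi)\le v(\psi)^{\theta-1}v(\psi_*)^{-\theta}\exp\big(\theta L(\psi)+1+\bar W\big),
\]
where $\bar W=\sum_jw_j(\chi_j^2-1)$ with independent standard normal $\chi_j$ and $2\sum_j w_j^2\le1/100$. Such a form satisfies $\|e^{\bar W}\|_4\le C$, and H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}:]
The posterior kernel is at most a design-dependent multiple of $\det(\bPsi)^r\det(\bI+\bPsi)^{-(n-1)/4}$. Since $n-1\ge2C_0$, it is integrable for large $C_0$, and so is its gradient.

\emph{Step 1: normalization.} A linear change of the outcomes preserves \eqref{prior1} and \eqref{K}, so we may assume that $\bPsi_1=\bI$ in \eqref{psi1}. Put $K=K(\bPsi_1)\ge K(\bD)$. Replace $(T,\by)$ by $(Z_{\bI},\bGa(\bI)^{-1/2}\by)$, which does not change any $Z_\bPsi$. Under $\bPsi=\bI+\bH$, the covariance matrix of the new pair is
\[
\bI+\mathcal A(\bH),\qquad \mathcal A(\bH)=\begin{pmatrix}h_{00}&\bh_0^\top\\ \bh_0&\bh\end{pmatrix}.
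\]
The map $\mathcal A$ is linear and order preserving, and $\mathcal A(\bI)\le\bI$. Let $\gamma\in[0,1]$ be the upper left entry of $\mathcal A(\bI)$, and let $\|\cdot\|$ be the operator norm. From $\pm\mathcal A(\bH)\le\|\bH\|\mathcal A(\bI)$ we get
\begin{equation}\label{blocks}
|h_{00}|\le\gamma\|\bH\|,\qquad\|\bh_0\|\le\sqrt\gamma\,\|\bH\|,\qquad\|\bh\|\le\|\bH\| .
\end{equation}
Moreover,
\begin{equation}\label{mV}
m_\bPsi=\bh_0^\top(\bI+\bh)^{-1}\by,\qquad V_\bPsi=1+h_{00}-\bh_0^\top(\bI+\bh)^{-1}\bh_0 .
\end{equation}

Define the Euclidean norm $|\bH|=(\tr\bh^2)^{1/2}$. We have $\bGa(\bI)\le\mathbf M\otimes\bI$ with $\mathbf M=\bA^\top\mathrm{diag}(1+\|\bU_i\|)\bA$, and $\tr\mathbf M^{-2}\ge K$ by eigenvalue interlacing. Consequently
\begin{equation}\label{info}
|\bH|^2\ge\tr(\mathbf M^{-2})\tr(\bH^2)\ge K\|\bH\|^2 .
\end{equation}
Take $\Xi=1+|\bH|+\|\bPsi^{-1}\|$. Then $\|\bH\|\lesssim K^{-1/2}$. Also $\bI+\mathcal A(\bH)\ge\Xi^{-1}\bI$, so $\|(\bI+\bh)^{-1}\|$ and $1/V_\bPsi$ are at most $\Xi$.

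The true parameter satisfies $-\bI\le\bPsi_0-\bI\le-\delta\bI$. Hence $\sigma^2=\E T^2$ lies in $[1-\gamma,1-\delta\gamma]$. Since $-\delta\bI\le\delta\bH$, we also have, for every $\bPsi$,
\begin{equation}\label{covy}
\Cov(\by)\le\bI,\qquad\Cov(\by)\le\bI+\delta\bh .
\end{equation}

\emph{Step 2: posterior moments.} We show that, for large $r$ and $K\ge C$,
\begin{equation}\label{mom1}
\|F_\bPsi\|_2\lesssim1\quad\text{implies}\quad\av{|F|}\le C .
\end{equation}
Let $\bE=(\bI+\bh)^{-1}-\bI$. Its eigenvalues are $e_j=-h_j/(1+h_j)$, where $h_j$ are those of $\bh$. By \eqref{prior1}, \eqref{psi1} and \eqref{post}, the function $L=\log\{\nu(\bPsi)/\nu(\bI)\}$ equals
\[
L=r\log\det\bPsi-\frac{1-\delta}2\sum_j\big(e_j-\log(1+e_j)\big)+W,\qquad W=-\frac12(\by^\top\bE\by-\E\,\by^\top\bE\by).
\]
Take a direction $\tilde\bH$ with $|\tilde\bH|=1$ and lower right block $\tilde\bh$, and put $\mathbf B=(\bI+\bh)^{-1}\tilde\bh(\bI+\bh)^{-1}$. The derivative of $L$ in this direction is
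\begin{equation}\label{dL}
r\tr(\bPsi^{-1}\tilde\bH)-\frac{1-\delta}2\tr\big(\tilde\bh\bh(\bI+\bh)^{-2}\big)+\frac12(\by^\top\mathbf B\by-\E\,\by^\top\mathbf B\by).
\end{equation}
Its $L^2$ norm is at most $C\Xi^3$. So Lemma~\ref{lem2} applies with $\psi_*=\bI$ and $|\cdot|$-balls of radius $c\,\Xi^{-3}$. Volumes and densities are taken with respect to this norm.

Let $\theta=1/4000$ and $\Upsilon(x)=x-\log(1+8\theta x)/(8\theta)$. Split $W$ into the parts with $h_j\ge0$ and $h_j<0$, and separate them by the Cauchy--Schwarz inequality. By conditional Jensen, adding independent normal noise to $\by$ increases the exponential moments of a centred quadratic form. We may therefore use the first bound in \eqref{covy} for the first part and the second bound for the second part. This gives
\[
\log\|e^{\theta W}\|_4\le\frac\theta2\sum_j\Upsilon(x_j),\qquad x_j=e_j\big(1+\delta\min(h_j,0)\big).
\]
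We claim that
\[
\Upsilon(x_j)-(1-\delta)\big(e_j-\log(1+e_j)\big)\le-c\log(1+h_j^2).
\]
If $e_j\le100$, then $\Upsilon(x_j)\le8\theta e_j^2\le0.41(e_j-\log(1+e_j))$, and $e_j-\log(1+e_j)\ge c\log(1+h_j^2)$. If $e_j>100$, then $|h_j|<1$ and $e_j/2\le x_j\le(1-\delta)e_j+1/2$. The left side is then at most $1/2+\log(1+e_j)-2\log(1+e_j/4)\le-1$. This proves the claim.

By \eqref{blocks} and \eqref{info}, $h_j^2\le|\bH|^2/K$. Concavity of the logarithm gives $\sum_j\log(1+h_j^2)\ge K\log(1+|\bH|^2/K)$. Lemma~\ref{lem2} now yields
\[
\|\nu(\bPsi)\|_2\lesssim\det(\bPsi)^{\theta r}\,(1+|\bH|^2/K)^{-cK}.
\]
Since $\|\bPsi^{-1}\|\det\bPsi\le(1+|\bH|)^{p-1}$, a large $r=r(p)$ absorbs all powers of $\|\bPsi^{-1}\|$. Therefore
\[
\av{|F|}\le\int\|\nu(\bPsi)\|_2\|F_\bPsi\|_2\,d\bPsi\le C\int(1+|\bH|)^C(1+|\bH|^2/K)^{-cK}d\bH\le C,
\]
which is \eqref{mom1}.

\emph{Step 3: the posterior mean of $\bH$.} The posterior density vanishes on the boundary of the cone, so \eqref{dL} has posterior mean zero. Up to a remainder of $L^2$ norm $\lesssim K^{-1/2}$, expression \eqref{dL} equals
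\[
-\frac{1-\delta}2\tr(\tilde\bh\bh)+\frac12(\by^\top\tilde\bh\by-\E\,\by^\top\tilde\bh\by).
\]
The second term is centred and does not depend on $\bPsi$. By \eqref{mom1}, $|\av{\tr(\tilde\bh\bh)}|\le CK^{-1/2}$ for every unit direction. Thus $|\av\bH|\le CK^{-1/2}$, and \eqref{info} gives
\begin{equation}\label{bias}
\|\av\bH\|\le C/K .
\end{equation}

\emph{Step 4: conclusion.} Write $T=\sigma\zeta$; if $\sigma=0$, let $\zeta$ be an additional independent coordinate. Let $\bg=\Cov(\by,\zeta)$. Then $\|\bg\|\le1$ by \eqref{covy} and $\sigma\|\bg\|\le\sqrt\gamma$ by \eqref{blocks}. As $\sigma^2\ge1-\gamma$, it follows that $\|\bg\|^2\le2\gamma$.

Put $\delta_1=\min(\delta,K^{-1/2})$ and $\sigma_1=1-\delta_1\gamma/2\ge\sigma$. By \eqref{mV},
\[
b_\bPsi=\big(\sigma-\bh_0^\top(\bI+\bh)^{-1}\bg\big)V_\bPsi^{-1/2}.
\]
Define $1-\beta_\bPsi$ by the same formula with $\sigma_1$ in place of $\sigma$. Then $b\le1-\beta$, and \eqref{blocks} gives
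\begin{equation}\label{beta}
\big|\beta_\bPsi-\delta_1\gamma/2-(\sigma_1h_{00}/2+\bh_0^\top\bg)\big|\lesssim\gamma/K .
\end{equation}
The term in parentheses is linear in $\bH$ and is bounded by $2\gamma\|\bH\|$. Furthermore,
\[
N_\bPsi=-V_\bPsi^{-1/2}\,\bh_0^\top(\bI+\bh)^{-1}(\by-\zeta\bg),\qquad S_\bPsi=-\bg^\top\bE\by .
\]
Hence $\|Y\|_{16}+\|\hat S\|_{16}\lesssim(\gamma/K)^{1/2}$. By \eqref{mom1}, Lemma~\ref{lem1} applies with $\varepsilon=1$ and $B=C\gamma/K$. From \eqref{bias}, \eqref{beta} and \eqref{tr2} we obtain $\E_z\nu(\beta)\ge\delta_1\gamma/2-C\gamma/K$. So
\[
\PP(Q<\alpha)\le\alpha-\frac\gamma K\,(c\,\delta_1K-C).
\]
Finally, $\delta_1K\ge\sqrt{C_0}$ when $C_0\ge1$. A large $C_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}:]
The posterior is proper because $n>2\kappa+1$. We use the parameter $\eta=\log s$, and primes denote derivatives in $\eta$. The constant $M$ is chosen first and $\kappa_0$ afterwards.

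\emph{Step 1: notation.} For $u>0$ put
\[
\omega=\frac s{s+u},\qquad a=\frac{t+u}{s+u},\qquad \bar a=\max(1,t/s).
\]
Then $\omega'=\omega(1-\omega)$, $a'=-\omega a$ and $1-a=(1-t/s)\omega$. Also, $a$ lies between $1$ and $t/s$.

The symbol $\sum$ denotes summation over $u=u_1,\dots,u_n$. The symbol $\sum^*$ denotes summation over the $n-1$ eigenvalues $u$ of $\bGa(0)$, which interlace the $u_i$. Let
\[
d=\sum\omega,\qquad\Lambda=\tfrac12\sum\omega(1-a),\qquad\Lambda^*=\tfrac12{\sum}^*\omega(1-a),\qquad I={\sum}^*\omega^2a .
\]
Interlacing gives $0\le\sum\omega^2-\sum^*\omega^2\le1$, so $|\Lambda-\Lambda^*|\le\bar a/2$. We also have $0\le(\log d)'\le1$ and $|(\log I)'|\le2$.

With $\xi_i=(\mu-x_i)/\sqrt{t+u_i}$ and $g_s=\sum\xi_i\sqrt{t+u_i}/(s+u_i)$,
\begin{equation}\label{Zs}
Z_s=\sqrt{s/d}\;g_s,\qquad\|Z_s\|_2^2=1-2\Lambda/d,\qquad\by^\top\bGa(s)^{-1}\by=\sum a\,\xi_i^2-Z_s^2 .
\end{equation}
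The log posterior density of $\eta$ is $L=-G+W$ up to a term free of $\eta$. Here
\[
G'=\Lambda^*-\kappa,\qquad G''=\tfrac12{\sum}^*\omega^2(2a-t/s),\qquad W'=\tfrac12{\sum}^*\omega a(\chi_j^2-1),
\]
with independent standard normal $\chi_j$. Thus $|G''|\le\bar aI$ everywhere, and $G''\ge I/2$ for $s\ge t$.

For $s\le t$ we have $G'\le-\kappa$. On $s>t$, the function $G'$ increases from $-\kappa$ to $(n-1)/2-\kappa$. So for $\kappa>2M+1$ there are points $\log t<\eta_-<\eta_+$ with $G'(\eta_\pm)=\pm M$. We call $[\eta_-,\eta_+]$ the \emph{core}. It is \emph{long} if its length is at least one, and \emph{short} otherwise. Subscripts $\pm$ indicate values at $\eta_\pm$, and we normalize $W(\eta_+)=0$.

Let $\ell$ be the distance of $\eta$ from the core, and let the subscript $\circ$ indicate values at the nearer endpoint. Take
\[
\Xi=e^\ell\big(1+\ell\sqrt{I_\circ}\big).
\]
Integrating $G''\ge I/2$ over the core, and using $d_-\ge2(\kappa-M)\ge\kappa$, we get
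\begin{equation}\label{basic}
I_\pm\min(1,\eta_+-\eta_-)\le C,\qquad\bar a\le\Xi,\qquad\kappa/d\le\Xi,\qquad d/d_+\le\Xi .
\end{equation}

\emph{Step 2: deterministic estimates.} Let $s_1<s_2$ with $s_2>t$, and put $q=1-s_1/s_2$. In this step, subscripts 1 and 2 indicate values at $s_1$ and $s_2$. Then
\begin{equation}\label{pair}
a_1-a_2=q\,a_1\omega_2,\qquad\omega_2-\omega_1=q(1-\omega_1)\omega_2,\qquad q\sum a_1\omega_2^2\le8\bar a_1^3(\Lambda_2-\Lambda_1),
\end{equation}
and likewise for $\sum^*$ and $\Lambda^*$. The two identities are immediate. For $s_1\ge t$, the inequality follows from $\omega_2(1-a_2)-\omega_1(1-a_1)\ge\omega_2(a_1-a_2)$. For $s_1<t$, it follows from $a_1\le\bar a_1$ and
\[
2(\Lambda_2-\Lambda_1)=(1-t/s_2)\sum\omega_2^2+(t/s_1-1)\sum\omega_1^2\ge\frac q{4\bar a_1^2}\sum\omega_2^2 .
\]
In the last bound the first term suffices if $s_2\ge2t$. Otherwise $\omega_1\ge\omega_2/(2\bar a_1)$, and the two coefficients add up to at least $q$.

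From now on let $\{s_1,s_2\}=\{s,s_+\}$. We have $|G'-M|\le2M+I_\circ\ell e^{3\ell}$ and $q\le\ell+\min(1,\eta_+-\eta_-)$. So $q|G'-M|\lesssim1$ by \eqref{basic}, and \eqref{pair} gives
\begin{equation}\label{R}
q^2\sum a_1\omega_2^2\lesssim1,\qquad\sum(a-a_+)^2\lesssim1,
\end{equation}
again also for $\sum^*$. In particular $\|W\|_2\lesssim1$. Three further consequences are
\begin{equation}\label{three}
\frac sd\|g_s-g_+\|_2^2\lesssim\frac1d,\qquad(\Lambda-\kappa)^2\lesssim d,\qquad\Big\|\frac{W'}d-\frac{W'_+}{d_+}\Big\|_2\lesssim\frac1d .
\end{equation}

The first holds because $\|g_s-g_+\|_2^2=q^2\sum a_1\omega_2^2/(s_1+u)$ and $s/s_1\le\Xi$.

For the second it suffices to bound $(G'-M)^2$. If $|\eta-\eta_+|>1$, then $q>1/2$ and $(G'-M)^2\lesssim1\lesssim d$. Otherwise $|G''|\le\bar a^2d$ gives $|G'-M|\lesssim qd$, and so $(G'-M)^2\lesssim d\,q|G'-M|\lesssim d$.

For the third, each coefficient $\omega a/d$ has a logarithmic derivative bounded by 2, and at both $s$ and $s_+$ it is $\lesssim\omega_2a_1/d$. Its increment is therefore $\lesssim q\,\omega_2a_1/d$, and \eqref{R} applies.

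\emph{Step 3: posterior moments.} Let $\rho\propto e^{-G}$ be normalized to have mass one on the core, and put $J=\int_{\eta_-}^{\eta_+}(\rho/d)\,d\eta$. We show that, for large $M$,
\begin{equation}\label{mom2}
\|F_\eta\|_{14}\lesssim1\quad\text{implies}\quad\av{|F|}\le C\quad\text{and}\quad\av{|F|/d}\le CJ .
\end{equation}

For the first bound, it suffices to treat the conditional posterior on each piece of a partition with a bounded number of pieces. Within the core, \eqref{pair} gives $\|W(\eta_1)-W(\eta_2)\|_2^2\le4|G'(\eta_1)-G'(\eta_2)|$. So the core splits into at most $C$ intervals on which these norms are at most $1/10$. On each of them, Jensen's inequality shows that the $L^2$ norm of the conditional posterior density is at most $C$ times the renormalized $\rho$. Each such interval therefore contributes at most $C$.

Outside the core, let $\Delta=a-a_\circ$ and $\Omega_k=k^{-1}\log\E\,e^{k(L-L_\circ)}$. The moment generating function of $\chi_j^2$ gives
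\begin{equation}\label{slope}
\Omega_k'=\kappa-\frac12{\sum}^*\omega\,\frac{1-a_\circ+(k-1)\Delta}{1+k\Delta}.
\end{equation}
To the right of the core, $-1<\Delta\le0$ and $\omega\ge\omega_+$, so $\Omega_{1/2}'\le-M-\frac14\sum^*\omega|\Delta|$. To the left, $\Delta\ge0$ and $\omega\le\omega_-$, so $\Omega_{1/2}'\ge M+\frac12\sum^*\omega\Delta/(2+\Delta)$. By \eqref{pair}, both sums are at least $cI_\circ\ell$ when $\ell\le1$. Hence
\[
\Omega_{1/2}\le-M\ell-cI_\circ\min(\ell,1)^2 .
\]
Moreover, $|G'|+\|W'\|_2\lesssim1+\sqrt{I_\circ}$. We can thus apply Lemma~\ref{lem2} on each half-line, with $\psi_*=\eta_\circ$, with $\theta=1/8$, and with intervals of length $c\,\Xi^{-A}/(1+\sqrt{I_\circ})$ that extend outwards from $\eta$. The conditional posterior density has $L^2$ norm
\[
\lesssim(1+\sqrt{I_\circ})\exp\big(-M\ell/8-cI_\circ\min(\ell,1)^2\big).
\]
For large $M$, the integral of this bound against $\Xi^A$ is at most $C$, uniformly in $I_\circ$. This proves the first bound in \eqref{mom2}.

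If the core is short, then $1/d$ and $J$ differ by a factor of at most $3\Xi$, and the second bound follows from the first. Let the core be long, and let $\eta_m$ be the median of $\rho$ on it. For $\eta\ge\eta_m$ we have $1/d\le2J$, and the first bound applies again.

For $\eta<\eta_m$, Jensen's inequality gives $\nu\le2\rho\,e^{W-\bar W}$, where $\bar W$ is the $\rho$-average of $W$ over $[\eta_m,\eta_+]$. If $\eta\ge\eta_-$, then $W-\bar W=-\sum_jw_j(\chi_j^2-1)$ with $w_j\ge0$ and $\sum_j w_j^2\le C$. Consequently $\|e^{W-\bar W}\|_{14}\le C$, and $[\eta_-,\eta_m]$ contributes at most $CJ$.

For $\eta<\eta_-$, the same inequality reads
\begin{equation}\label{left}
\nu\le2\rho_-\,e^{W_--\bar W}e^{L-L_-}.
\end{equation}
By \eqref{basic}, $C\ge I_-\ge\kappa t/s_-$. For large $\kappa$ this gives $s_-\ge2t$ and $1-a_-\ge\omega_-/2$. We claim that
\[
\frac{\omega\Delta}{6(1+\Delta)}\le(1-a_-)\Big(\omega_--\omega+\frac{\omega\Delta}{1+\Delta}\Big).
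\]
This is clear if $\omega_-\ge1/2$. Otherwise $u>s_-\ge2t$, so $a\le3/2$ and $1-\omega\ge1/2$. Then \eqref{pair} gives $\omega_--\omega\ge\Delta/3$, and the claim follows.

By the claim, each summand in \eqref{slope} with $k=7/6$ is at most $\omega_-(1-a_-)$. Hence $\Omega_{7/6}'\ge M$ and $\|e^{L-L_-}\|_{7/6}\le e^{-M\ell}$. Here $\Xi\le Ce^{2\ell}$ and $1/d\le e^\ell/d_-$. Apply H\"older's inequality with exponents $14$, $7/6$ and $14$ to the two random factors in \eqref{left} and to $F$. For large $M$, the region $\eta<\eta_-$ then contributes at most $C\rho_-/d_-$. This is at most $CJ$, because $|(\log(\rho/d))'|\le M+1$ on the long core. So \eqref{mom2} is proved.

\emph{Step 4: the case of a small variance.} Let $\sigma=\|Z_+\|_2>0$. Both $d$ and $s/d$ increase in $s$, so $s/d\le\Xi\,s_+/d_+$. By \eqref{basic} and \eqref{three}, $\|Z_s\|_2^2\lesssim\sigma^2+1/\kappa$. Since $Q\ge1/2-\nu(|Z|)$,
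\[
\PP(Q<\alpha)\le16\av{Z^2}\le C(\sigma^2+1/\kappa).
\]
This is at most $\alpha_0$ if $\kappa$ is large and $\sigma$ is below a small constant. From now on we assume $\sigma\ge c$.

\emph{Step 5: the hypotheses of Lemma~\ref{lem1}.} Take $\bPsi_*=s_+$ and
\[
\zeta=Z_+/\sigma=\sum k_i\xi_i,\qquad\varepsilon=\kappa^{-1/4},\qquad\beta=\frac{\varepsilon\kappa+\Lambda-\kappa}d .
\]
All coefficients in \eqref{Zs} are positive. Hence $0\le b\le\|Z_s\|_2\le1-\Lambda/d\le1-\beta$.

The form $N$ is a projection of $\sqrt{s/d}\,(g_s-g_+)$, so $\|N\|_2^2\lesssim1/d$. By \eqref{basic} and \eqref{three}, $|\beta|/\varepsilon\lesssim(\kappa/d)^{1/2}$. From \eqref{Zs},
\[
S=-\sum(a-a_+)k_i\xi_i+(b^2-\sigma^2)\zeta+bN,\qquad b^2-\sigma^2=\frac{2\Lambda_+}{d_+}-\frac{2\Lambda}d-\|N\|_2^2 .
\]
Here $k_i^2\le C/d_+$ and $b^2\le\bar a$. Together with \eqref{basic}, \eqref{R} and \eqref{three}, this gives
\[
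|\partial S|\le\|S\|_2\lesssim(\kappa/d)^{1/2}\lesssim1 .
\]
By \eqref{mom2}, Lemma~\ref{lem1} applies with $B=C\kappa J$. Its error term is $C\kappa^{1/2}J$.

\emph{Step 6: the gain.} Integration by parts in $\eta$ gives $\nu(G'/d)=\nu(W'/d)+\nu((1/d)')$. The variable $W'_+/d_+$ is centred and does not depend on $\eta$. So \eqref{three} and \eqref{mom2} give $|\av{G'/d}|\le CJ$, and hence $|\av{(\Lambda-\kappa)/d}|\le CJ$. By \eqref{tr2},
\begin{equation}\label{fluct}
|\E_z\nu((\Lambda-\kappa)/d)|\le C\kappa^{1/2}J .
\end{equation}

It remains to show that $\E_z\nu(1/d)\ge cJ$. For a short core, \eqref{tr2} and \eqref{mom2} give $\E_z\nu(\Xi)\le C$. The bound then follows from $1/d\ge J/(3\Xi)$ and Jensen's inequality.

For a long core, $|G'|$ is at most $M$ inside it and at least $M$ outside it. So $\int_{\mathbb R}\rho\,d\eta\le C$. Jensen's inequality gives $\log\int\rho\,e^W\,d\eta\le\nu(W)+\log\int\rho\,d\eta$. Since $\av{|W|}\le C$, we get $\E\log\nu(\eta)\ge\log\rho(\eta)-C$.

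Now $\partial\log\nu(\eta)=S_\eta-\nu(S)$. For $\eta$ in the core, \eqref{tr1} therefore gives the same lower bound for $\E_z\log\nu(\eta)$, with a larger $C$. Hence $\E_z\nu(\eta)\ge c\rho(\eta)$ on the core, and $\E_z\nu(1/d)\ge cJ$.

Combining this with \eqref{fluct} and Lemma~\ref{lem1}, we obtain
\[
\PP(Q<\alpha)\le\alpha-(c\kappa^{3/4}-C\kappa^{1/2})J,
\]
which is at most $\alpha$ for $\kappa\ge\kappa_0(\alpha_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}:]
In this proof the constants may also depend on $\bPsi_0$, on $\kappa$ and on the bounds for the design.

(i) We have $K(\bD)\asymp n^{1/3}$. Thus $\bPsi_1=\bPsi_0+O(n^{-1/3})$ and $K(\bPsi_1)\asymp n$. Use the coordinates from Step 1 of the proof of Theorem~\ref{th1}. On bounded sets, the posterior distribution function of $T$ differs from $\Phi$ by at most
\[
C\,\nu\big(|m|V^{-1/2}+|V^{-1/2}-1|\big).
\]
By \eqref{blocks}, \eqref{mV} and \eqref{mom1}, this has expectation $O(n^{-1/2})$. So the credible limits for $T$ are $\pm z+O_P(n^{-1/2})$. By \eqref{blocks} and \eqref{mV} at $\bPsi_0$, the oracle limits are $\pm z+O_P(n^{-1/3})$.

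(ii) We have $\eta_\pm=\log t+O(1/n)$ and $I_\pm\asymp n$. With the envelope from the proof of Theorem~\ref{th2}, this gives $|s/s_+-1|\lesssim n^{-1/2}$ and $s_+/s\lesssim1$. The argument of (i) applies with $s_+$ in place of $\bPsi_1$ and \eqref{mom2} in place of \eqref{mom1}.
\end{proof}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bodnar, O. and Bodnar, T. (2021). Objective Bayesian meta-analysis based on generalized multivariate random effects model. arXiv:2104.02105.

Chung, Y., Gelman, A., Rabe-Hesketh, S., Liu, J. and Dorie, V. (2015). Weakly informative prior for point estimation of covariance matrices in hierarchical models. \emph{Journal of Educational and Behavioral Statistics}, 40.

Datta, G. S. and Mukerjee, R. (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.

Duanmu, H., Roy, D. M. and Smith, A. (2023). Existence of matching priors on compact spaces. \emph{Biometrika}, 110.

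Hamaguchi, Y., Noma, H., Nagashima, K., Yamada, T. and Furukawa, T. A. (2021). Frequentist performances of Bayesian prediction intervals for random-effects meta-analysis. \emph{Biometrical Journal}, 63.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for solving small area estimation problems. \emph{Journal of Multivariate Analysis}, 101.

Mathur, M. B. (2025). Meta-analysis with Jeffreys priors: Empirical frequentist properties. \emph{Research Synthesis Methods}, 16.

Michael, H., Thornton, S., Xie, M. and Tian, L. (2019). Exact inference on the random-effects model for meta-analyses with few studies. \emph{Biometrics}, 75.

Morris, C. N. (1983). Parametric empirical Bayes inference: Theory and applications. \emph{Journal of the American Statistical Association}, 78.

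M\"uller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{Journal of the American Statistical Association}, 111.

Noma, H., Nagashima, K. and Furukawa, T. A. (2020). Permutation inference methods for multivariate meta-analysis. \emph{Biometrics}, 76.

Robinson, G. K. (1976). Properties of Student's $t$ and of the Behrens--Fisher solution to the two means problem. \emph{Annals of Statistics}, 4.

R\"over, C. et al.\ (2021). On weakly informative prior distributions for the heterogeneity parameter in Bayesian random-effects meta-analysis. \emph{Research Synthesis Methods}, 12.

Taraldsen, G. (2026). Validity of the Behrens--Fisher solution. arXiv:2611.06987.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{Journal of the Royal Statistical Society, Series B}, 25.

Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. \emph{Annals of Statistics}, 42.
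\par}

\end{document}
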